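\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\geo}{\mathrm{geo}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\emg}{\mathrm{em}}
\newcommand{\tot}{\mathrm{tot}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\Poisson}{Poisson}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{\bf Emergent Memories on Riemannian Manifolds:\\
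Centroids, Close Pairs, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counting the memories on a curved space takes very little geometry.
Balasubramanian and Shi showed that an Epanechnikov associative memory on a
Riemannian manifold can have $2^N-1$ modes when its $N$ patterns are designed,
but gains only a Poisson number of new modes when they are sampled at the
storage threshold. We give a short proof of this theorem at full strength, for
both the geodesic and the volume-corrected energy. In normal coordinates,
either kernel is the flat kernel plus a smooth remainder of order four. One
contraction then shows that each active subset has a single possible memory,
which is nondegenerate and lies within $O(h^3)$ of the centroid at bandwidth
$h$. One telescoping product gives the retention probability and the Poisson
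law together. The proof uses no Jacobi fields, geodesic convexity, or factorial
moments, and it quotes no Poisson approximation theorem. It also extends the
random law from continuous to square-integrable densities.
\end{abstract}

\section{Introduction}

Dense associative memories store patterns as local minima of an energy
\citep{krotov}. When the energy is built from the compactly supported
Epanechnikov kernel, it can keep every pattern exactly and still form new
minima where supports overlap \citep{hoover}. Directions, rotations, and shapes
live on manifolds, and \citet{bs} extended the model to such data. They study
two energies: one uses geodesic distance alone, and the other adds the volume
correction of manifold density estimation \citep{pelletier}. Their analysis
culminates in a count of the new minima, their Theorem~4, which is the subject
of this paper. A small simplex of $N$ patterns has one memory for every
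nonempty subset, whereas a random sample at the storage threshold has a Poisson
number of new memories.

The obstacle is that curved memories have no closed form. In flat space, a
memory is the centroid of the patterns active at it. On a manifold, it has to
be constructed, shown to be unique and stable, and located accurately enough to
decide which patterns are active. The original proof, the only earlier one we
know, meets these needs separately. Uniqueness comes from geodesic convexity,
the simplex memories from a perturbation analysis of the geodesic equation, and
the random memories from a second construction around midpoints. Retention is
decided by a genericity argument, and the limit laws by two factorial-moment
expansions. In all, it draws on three other theorems and six lemmas.

We treat the bandwidth as a variable on the same footing as the two positions.
The difference between the curved and flat kernels is then one smooth function
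that vanishes to fourth order at a point. A bound on its values, which follows
from comparing lengths, therefore bounds its derivatives too. The equation for
a memory becomes $u=\text{centroid}+\text{a small contraction}$, and this
equation answers every geometric question in both halves of the theorem.

The paper contributes the following:
\begin{itemize}[leftmargin=*,noitemsep]
\item \textbf{One rule for locating memories.}
Existence, uniqueness, stability, and the $O(h^3)$ displacement come from a
single fixed point, for both energies and all subset sizes
(Section~\ref{sec:model} and Proposition~\ref{prop:centroid}).
\item \textbf{One product for retention and emergence.}
Outside an event of vanishing probability, retention and the number of new
memories are encoded by a product over pairs, whose mean can be computed one
factor at a time (Section~\ref{sec:random} and Lemma~\ref{lem:product}).
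\item \textbf{The full theorem.}
These two tools give the designed and random counts with no added hypothesis.
They also recover the all-pattern capacity and the dimension dependence on
spheres, and they allow unbounded densities (Section~\ref{sec:emergence},
Theorem~\ref{thm:main}, and Corollary~\ref{cor:more}).
\end{itemize}

Appendix~\ref{app:related} reviews earlier work, records which ideas are
borrowed, and compares the two proofs step by step.

\section{Intrinsic memory and the centroid rule}\label{sec:model}

We recall the model of \citet{bs} and state the geometric tool.
Appendices~\ref{app:centroid}--\ref{app:poisson} contain the complete proof of
the main theorem.

\paragraph{Two facts from geometry.}
Throughout, $(\M,g)$ is a smooth, closed, connected Riemannian manifold of
dimension $m\ge1$, with distance $d$, volume $dV$, and injectivity radius
$\inj(\M)$. Let $\theta_y(x)$ be the volume density $\sqrt{\det(g_{ij})}$ at
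$x$ in normal coordinates centered at $y$. We need two textbook properties of
normal coordinates \citep[see, e.g.,][]{lee}.
\begin{enumerate}[label=(G\arabic*),noitemsep]
\item The functions $d(x,y)^2$ and $\theta_y(x)>0$ are jointly smooth on
$\{d(x,y)<\inj(\M)\}$.
\item In normal coordinates, $g_{ij}(u)=\delta_{ij}+O(\norm u^2)$, uniformly in
the center by compactness. In particular, $\theta_y(x)=1+O(d(x,y)^2)$.
\end{enumerate}

\paragraph{Scores and energies.}
Take distinct patterns $\xi_1,\ldots,\xi_N$, a bandwidth $0<h<\inj(\M)$, and a
background level $\epsilon\ge0$. For $d(x,y)<\inj(\M)$, the untruncated kernels
are
\[
 \kappa_\geo(x,y)=h^2-d(x,y)^2,\qquad
 \kappa_\vc(x,y)=\frac{h^2-d(x,y)^2}{\theta_y(x)}.
\]
The \emph{active set} at $x$ is $A(x)=\{i:d(x,\xi_i)<h\}$. With $\beta=2/h^2$
and $T\in\{\geo,\vc\}$, the score and energy are
\begin{equation}
 S_T(x)=\epsilon+h^{-2}\sum_{i\in A(x)}\kappa_T(x,\xi_i),\qquad
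 E_T=-\beta^{-1}\log S_T\quad\text{on }\{S_T>0\}.
 \label{eq:score}
\end{equation}

\paragraph{Which points are counted?}
We call $x$ a \emph{memory} if $E_T$ is $C^2$ near $x$, with zero gradient and
positive-definite Hessian at $x$. Equivalently, $S_T$ is $C^2$ near $x$ and has
a nondegenerate local maximum there, a condition that can be checked in any
chart. Every memory has a nonempty active set: since $S_T\ge\epsilon$
everywhere, a point with $S_T(x)=\epsilon$ is not a strict local maximum. A
pattern is \emph{retained} if it is a memory, and a memory is
$\eta$-\emph{novel} if no pattern is closer to it than $\eta$. The numbers of
memories and of $\eta$-novel memories are $N_\tot^T$ and $N_\emg^T(\eta)$.

\begin{proposition}[Centroid rule]\label{prop:centroid}
There are constants $h_0,C>0$, depending only on $(\M,g)$, with the following
property. Let $h\le h_0$, $p\in\M$, and $T\in\{\geo,\vc\}$. Let $A$ be a
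nonempty set of indices such that $\xi_i=\exp_pv_i$ with $\norm{v_i}\le2h$ for
$i\in A$, and put $\bar v_A=|A|^{-1}\sum_{i\in A}v_i$. Then there is a point
$z_A$, equal to $\xi_i$ when $A=\{i\}$, such that:
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item $\bigl|d(z_A,\exp_pv)-\norm{\bar v_A-v}\bigr|\le Ch^3$ whenever
$\norm v\le2h$;
\item $z_A$ is a memory if $d(z_A,\xi_i)<h$ for all $i\in A$ and
$d(z_A,\xi_i)>h$ for all $i\notin A$;
\item no point other than $z_A$ is a memory with active set $A$.
\end{enumerate}
\end{proposition}

\paragraph{Why the error is cubic.}
The flat kernel $h^2-\norm{u-v}^2$ has degree two in $(u,v,h)$. By (G2),
curvature changes each of its terms by a relative amount of degree two. The
remainder thus has degree four, its gradient degree three, and its Hessian
degree two. Against the flat Hessian $-2I$, it can shift the maximum by
$O(h^3)$, but it can neither destroy that maximum nor create another.

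\section{Random patterns: retention and counting in one product}
\label{sec:random}

For random patterns we write $X_1,\ldots,X_N$. They are independent with
density $f$ relative to $dV$. Let $\mathcal A_T$ be the event that all of them
are retained, and put $q_r=\P\{d(X_1,X_2)<r\}$. The probabilistic tool involves
no geometry.

\begin{lemma}[Rare pairs multiply]\label{lem:product}
Let $X_1,\ldots,X_N$ be independent and identically distributed, $N\ge2$, and
let $\phi$ be a symmetric measurable function with values in $[0,1]$. Put
$\mu=\E\phi(X_1,X_2)$, and suppose $\E\phi(x,X_1)\le b$ for every $x$. Then
\begin{equation}
 \Bigl|\E\prod_{i<j}\bigl(1-\phi(X_i,X_j)\bigr)-(1-\mu)^{\binom N2}\Bigr|
 \le N^3b\mu.
 \label{eq:product}
\end{equation}
\end{lemma}

\paragraph{Forbidding and counting at once.}
Where $\phi=1$, a single pair makes the product vanish. Where $\phi=1-s$, each
pair contributes a factor $s$. One choice of $\phi$ can therefore forbid the
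pairs that destroy retention and count the pairs that create a memory.

\section{Emergent memories: the designed and random counts}
\label{sec:emergence}

\begin{theorem}[Designed and random emergence; Theorem 4 of Balasubramanian
and Shi]\label{thm:main}
Both statements hold for each $T\in\{\geo,\vc\}$.

\smallskip\noindent\textbf{Designed count.}
Given $p\in\M$ and $0<\tau<1/\sqrt2$, there is $c_\tau>0$, determined by $\tau$
and the geometry near $p$, with the following property. Whenever
$2\le N\le m+1$ and the bandwidth satisfies $h\le c_\tau/\sqrt N$, there are
patterns $\xi_i=\exp_pv_i$ with $\norm{v_i}\le h$, the same for both energies,
that are all retained and satisfy
\begin{equation}
 N_\tot^T=2^N-1,\qquad N_\emg^T(\tau h)=2^N-N-1.
 \label{eq:designed}
\end{equation}
Each nonempty subset $A$ is the active set of one memory, which lies within
$O(h^3)$ of $\exp_p\bar v_A$.

\smallskip\noindent\textbf{Random count.}
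Let $f$ be continuous, and let $h\to0$ with $N^2q_h\to2\lambda\in(0,\infty)$.
Given $0<\tau<1$, set $a_\tau=\max\{1,2\tau\}$ and
$\lambda_\tau=(2^m-a_\tau^m)\lambda$. Conditionally on $\mathcal A_T$, the count
$N_\emg^T(\tau h)$ converges in distribution to $\Poisson(\lambda_\tau)$.
Moreover,
\begin{equation}
 \P(\mathcal A_T)\to e^{-\lambda},\qquad
 \P\{\mathcal A_T,\ N_\emg^T(\tau h)>0\}\to e^{-\lambda}(1-e^{-\lambda_\tau}).
 \label{eq:global}
\end{equation}
\end{theorem}

\paragraph{One rule, two configurations.}
For a regular simplex with edge $\sqrt2\,h$, the centroid of $k$ vertices is at
distance $h\sqrt{1-1/k}$ from those vertices and $h\sqrt{1+1/k}$ from the rest.
These margins absorb the error in the centroid rule
(Appendix~\ref{app:simplex}). In a random sample at the threshold, supports
typically overlap only in isolated pairs. The same rule places the memory of a
pair near its midpoint. It also explains forgetting: a pattern with one active
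neighbor is not at that location, so it is not a memory
(Appendix~\ref{app:poisson}).

\begin{corollary}[Further consequences of the two tools]\label{cor:more}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item The random count in Theorem~\ref{thm:main} holds for every density
$f\in L^2(dV)$.
\item For such $f$ and $0<\delta<1$, the largest $N$ with
$\P(\mathcal A_T)\ge1-\delta$ is asymptotic to $\sqrt{-2\log(1-\delta)/q_h}$ as
$h\to0$.
\item On the unit sphere $S^m$, $m\ge2$, the designed count holds for
$h\le c/\sqrt N$ if $T=\geo$ and for $h\le c/\sqrt{mN}$ if $T=\vc$, where $c>0$
depends only on $\tau$.
\end{enumerate}
\end{corollary}

Part~(ii) for continuous $f$ and part~(iii) are due to \citet{bs}.
Appendix~\ref{app:more} proves the corollary and recalls their Ricci threshold
for an isolated pattern. The proof of Theorem~\ref{thm:main} uses neither.

\section{Summary and limitations}

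The emergence theorem reduces to a Taylor remainder, a contraction, and a
telescoping product. Curvature enters only through the absence of a linear term
in the metric in normal coordinates. Like the theorem itself, the argument
concerns small bandwidths, and its random part keeps the manifold fixed. We do
not revisit the results of \citet{bs} on mean-shift dynamics, typical-pattern
capacity, capacity in growing dimension, or larger bandwidths under assumed
convexity.

\section*{AI use statement}
An AI system produced the proofs and the text of this paper. They have not been
refereed or formally verified.

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Related work and comparison of proofs}\label{app:related}

\paragraph{Epanechnikov memory and mean shift.}
In Euclidean space, the modes of an Epanechnikov score are centroids of their
active sets \citep{huang,hoover}. The sum over a frozen active set touches the
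score from below. This minorant is the standard device for proving that mean
shift is monotone \citep{comaniciu,huang}, and \citet{bs} use it for that
purpose. We use it to identify memories, so that support boundaries need no
separate treatment.

\paragraph{Intrinsic means.}
The convexity approach to Riemannian centers of mass is that of
\citet{karcher}. \citet{groisser} constructs them by a contraction, and
\citet{pennec} gives curvature expansions for the means of concentrated
samples. Neither the use of a contraction nor the cubic agreement between
intrinsic and tangent means is new. Our contraction works in a single chart and
sees only the size of a remainder, so it also covers the corrected energy,
whose memories are generally not centers of mass.

\paragraph{Close pairs and Poisson limits.}
Poisson limits for short interpoint distances are classical \citep{silverman}.
Lemma~\ref{lem:product} is an elementary relative of the Chen--Stein bound
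\citep{agg} and of Suen's inequality \citep[see][]{janson}. Its proof adds one
factor at a time and sets aside the dependent ones, as \citet{boppana} do for
Janson's inequality. We claim no novelty for this technique.

\paragraph{The original proof.}
The model and the theorem belong to \citet{bs}. We keep their simplex and its
distance identity, their averaging over the active set, and their reduction of
a random sample to isolated pairs away from thin shells.
Lemma~\ref{lem:quartic} is a version of their rescaled $C^2$ estimate with a
different proof. The table shows what is replaced; the numbering on the left is
theirs.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.54\linewidth}
                >{\raggedright\arraybackslash}p{0.38\linewidth}}
\toprule
Original proof & This proof\\
\midrule
First variation, Jacobi fields, and the twice-differentiated geodesic equation
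with inversion of the endpoint map (Lemma~G.1, Appendix~K)
& Length comparison and Taylor's theorem (Lemma~\ref{lem:quartic})\\
Convex balls, boundary exclusion, uniqueness, isolated stability, and two
existence arguments (Lemmas~G.3 and~J.1, Theorems~2 and~3, Appendices~K and~N)
& One contraction and the minorant (Proposition~\ref{prop:centroid})\\
Almost-sure description of retention (Lemma~M.2, Theorem~M.1)
& The pair case of the same proposition\\
Factorial moments, spanning forests, and Bonferroni bounds (Lemmas~M.3
and~N.1)
& One telescoping product (Lemma~\ref{lem:product})\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of the centroid rule}\label{app:centroid}

For $p\in\M$ and small $u,v\in T_p\M$, define the remainder $R=R_T$ by
\begin{equation}
 \kappa_T(\exp_pu,\exp_pv)=h^2-\norm{u-v}^2+R(u,v,h).
 \label{eq:remainder}
\end{equation}
It is a polynomial in $h$, so it makes sense for every real $h$. We write $D$
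for differentiation in $(u,v,h)$.

\begin{lemma}[The remainder is quartic]\label{lem:quartic}
There are $h_0,L>0$ such that, for both energies, all $p\in\M$, $0<h\le h_0$,
and $\norm u,\norm v\le3h$,
\[
 \bigl|d(\exp_pu,\exp_pv)-\norm{u-v}\bigr|\le Lh^3,\qquad
 \norm{DR}\le Lh^3,\qquad \norm{D^2R}\le Lh^2.
\]
\end{lemma}

\begin{proof}
Let $\norm u,\norm v,|h|\le r$ with $r$ small, and put $x=\exp_pu$,
$y=\exp_pv$. Join $x$ to $y$ by the image of the segment $[u,v]$ and by a
minimizing geodesic. The geodesic has length at most $2r$, so both curves stay
within distance $2r$ of $p$. There, by (G2), Riemannian and coordinate lengths
agree up to a factor $1+O(r^2)$. The first curve bounds $d(x,y)$ from above and
the second bounds it from below, giving
\[
 d(x,y)=\norm{u-v}\,(1+O(r^2)).
\]
Hence $d(x,y)^2=\norm{u-v}^2+O(r^4)$. Since also $\theta_y(x)=1+O(r^2)$, we get
$R=O(r^4)$.

By (G1), $R$ is smooth near $(u,v,h)=0$, so this bound forces its derivatives
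of order at most three to vanish at the origin. Its fourth derivatives near the
origin are bounded uniformly in $p$, by joint smoothness and compactness.
Taylor's theorem now gives $DR=O(r^3)$ and $D^2R=O(r^2)$. Take $r=3h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:centroid}]
Decrease $h_0$ so that $Lh_0^2\le1$ and $6h_0<\inj(\M)$, and put $C=2L$. On the
ball $B=\{u\in T_p\M:\norm u\le3h\}$, let
$G(u)=\sum_{i\in A}\kappa_T(\exp_pu,\xi_i)$. By~\eqref{eq:remainder},
\begin{equation}
 \nabla G(u)=2|A|\,(\Phi(u)-u),\qquad
 \Phi(u)=\bar v_A+\frac1{2|A|}\sum_{i\in A}\nabla_uR(u,v_i,h).
 \label{eq:fixed}
\end{equation}
Lemma~\ref{lem:quartic} gives $\norm{\Phi(u)-\bar v_A}\le Lh^3/2\le h/2$ and
$\norm{D\Phi}\le1/2$ on $B$. Thus $\Phi$ is a contraction of $B$ into its
interior. By Banach's fixed-point theorem, $G$ has exactly one critical point
$u_A$ in $B$, and
\[
 \norm{u_A-\bar v_A}\le Lh^3/2,\qquad \nabla^2G=2|A|\,(D\Phi-I)\prec0.
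\]
Set $z_A=\exp_pu_A$. If $A=\{i\}$, then
$\kappa_T(x,\xi_i)=h^2+O(d(x,\xi_i)^2)$ by (G2), so $v_i$ is critical and
$z_A=\xi_i$.

Part~(a) follows from the distance estimate in Lemma~\ref{lem:quartic} and the
triangle inequality. Under the hypothesis of~(b), we have
$S_T\circ\exp_p=\epsilon+h^{-2}G$ near $u_A$, so $z_A$ is a memory.

For~(c), let $x$ be a memory with $A(x)=A$. Then $d(x,p)<3h$, so $x=\exp_pu$
with $u$ in the interior of $B$. A kernel is positive exactly where its pattern
is active. Therefore
\[
 \epsilon+h^{-2}G\le S_T\circ\exp_p\quad\text{on }B,
 \qquad\text{with equality at }u.
\]
The right side has a local maximum at $u$, hence so does $G$. Thus $u=u_A$.
\end{proof}

For a single base point $p$, both proofs take place in a fixed small ball
around $p$. The constants can then be chosen from the geometry of that ball
alone.

\section{Proof of the designed count}\label{app:simplex}

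\begin{proof}[Proof of Theorem~\ref{thm:main}, designed count]
Put $\gamma=1/\sqrt2-\tau\in(0,1)$ and
\begin{equation}
 c_\tau=\min\bigl\{h_0,\sqrt{\gamma/(3C)}\bigr\},
 \label{eq:ctau}
\end{equation}
so that $Ch^2\le\gamma/(3N)$. Let $e_1,\ldots,e_N$ be the standard basis of
$\R^N$ and $\bar e$ its average. The vectors $v_i=h(e_i-\bar e)$ have length at
most $h$ and span a space of dimension $N-1\le m$. Identify that space
isometrically with a subspace of $T_p\M$, and set $\xi_i=\exp_pv_i$.

Let $|A|=k\ge1$. Since $\bar v_A-v_i=h(k^{-1}\sum_{j\in A}e_j-e_i)$, we have
$\norm{\bar v_A-v_i}=h\sqrt{1\mp1/k}$, with the minus sign for $i\in A$ and the
plus sign otherwise. By Proposition~\ref{prop:centroid}(a),
\begin{equation}
 \Bigl|\frac{d(z_A,\xi_i)}h-\sqrt{1\mp1/k}\Bigr|\le\frac\gamma{3N},
 \qquad\text{whereas}\qquad
 \bigl|\sqrt{1\mp1/k}-1\bigr|=\frac{1/k}{1+\sqrt{1\mp1/k}}>\frac1{3N}.
 \label{eq:margin}
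\end{equation}
So $d(z_A,\xi_i)<h$ for $i\in A$ and $d(z_A,\xi_i)>h$ for $i\notin A$. By
parts~(b) and~(c), each nonempty $A$ is the active set of exactly one memory,
namely $z_A$. This gives $N_\tot^T=2^N-1$.

The $N$ singletons give the patterns themselves, which are therefore retained
and are not novel. For $k\ge2$, \eqref{eq:margin} gives
$d(z_A,\xi_i)\ge(1/\sqrt2-\gamma)h=\tau h$ for every $i$, so the other
$2^N-N-1$ memories are $\tau h$-novel. Finally, part~(a) with $v=\bar v_A$
gives $d(z_A,\exp_p\bar v_A)\le Ch^3$.
\end{proof}

\section{Proof of the random count}\label{app:poisson}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
List the pairs $e=\{i,j\}$ in any order and write $\phi_e=\phi(X_i,X_j)$. Fix
$e$. Let $W$ be the product of $1-\phi_{e'}$ over the pairs $e'$ preceding $e$,
and let $W'$ be the product over those preceding pairs that are disjoint from
$e$. Then
\[
 0\le W'-W\le\sum_{e':\,|e'\cap e|=1}\phi_{e'},
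\]
and the sum has fewer than $2N$ terms. Since $W'$ is independent of $\phi_e$,
\[
 \E[W(1-\phi_e)]-(1-\mu)\E W=\E[(W'-W)\phi_e]-\mu\,\E[W'-W].
\]
If $|e'\cap e|=1$, conditioning on the two variables indexed by $e$ gives
$\E[\phi_{e'}\phi_e]\le b\mu$. Also $\mu^2\le b\mu$. The right side is therefore
a difference of two numbers in $[0,2Nb\mu]$. Each new factor thus multiplies the
expectation by $1-\mu\in[0,1]$, up to an additive error of at most $2Nb\mu$.
Summing the $\binom N2$ errors proves~\eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, random count]
Let $\omega_m$ be the volume of the unit ball of $\R^m$. By (G2) and uniform
continuity of $f$, we have $\P\{d(x,X_1)<r\}=\omega_mr^m(f(x)+o(1))$ uniformly
in $x$ as $r\to0$. Hence $q_r\sim\omega_mr^m\int f^2\,dV$, and so
$N\asymp h^{-m/2}$. Setting $q_r=0$ for $r\le0$, we obtain
\begin{equation}
 \binom N2q_r\to\lambda t^m\qquad\text{whenever }r/h\to t\in[0,\infty).
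 \label{eq:paircount}
\end{equation}
Moreover, $b=\sup_x\P\{d(x,X_1)<2h\}$ is $O(h^m)$, so
\begin{equation}
 N^3b\,q_{2h}=O(Nb)\to0.
 \label{eq:triples}
\end{equation}

\paragraph{A typical sample.}
Call two patterns \emph{close} if their distance is less than $2h$. Let
$\mathcal G$ be the event that
\begin{enumerate}[label=(\arabic*),noitemsep]
\item no pattern is close to two others, and
\item $|d(X_i,X_j)-th|>2Ch^3$ for all $i\ne j$ and $t\in\{0,1,2\tau,2\}$.
\end{enumerate}
A union bound, \eqref{eq:paircount}, and~\eqref{eq:triples} give
\[
 \P(\mathcal G^c)\le N^3b\,q_{2h}
 +\sum_t\binom N2\bigl(q_{th+3Ch^3}-q_{th-3Ch^3}\bigr)\to0.
\]

\paragraph{Its memories.}
Assume $\mathcal G$ and $h\le h_0$. Two patterns active at the same point are
close, so by~(1) the active set of a memory is a singleton or a close pair. By
Proposition~\ref{prop:centroid} with $p=X_i$, a memory with active set $\{i\}$
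equals $X_i$ and is not novel.

For a close pair $\{i,j\}$ at distance $r$, apply the proposition with $p=X_i$,
so that $v_i=0$ and $\norm{v_j}=r$. By~(a), the distances from $z=z_{\{i,j\}}$
to $X_i$ and $X_j$ are within $Ch^3$ of $r/2$. By~(2), both lie in $(0,h)$, and
both lie strictly on the same side of $\tau h$ as $r/2$. By~(1), every other
pattern is at least $2h$ from $X_i$, hence more than $h$ from $z$. By~(b)
and~(c), the pair contributes exactly one memory, $z$, and it is $\tau h$-novel
if and only if $r\ge2\tau h$.

If some pair has $r<h$, then $A(X_i)=\{i,j\}$ while $X_i\ne z$, so $X_i$ is not
retained, by~(c). Otherwise all distances exceed $h$, by~(2), and every
$X_i=z_{\{i\}}$ is retained, by~(b). Thus $\mathcal A_T$ holds exactly when no
pair is at distance less than $h$, and in that case $N_\emg^T(\tau h)$ is the
number of pairs with distance in $[a_\tau h,2h)$.

\paragraph{The generating function.}
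Fix $s\in[0,1]$, with the convention $0^0=1$, and put
\[
 \phi(x,y)=\ind\{d(x,y)<h\}+(1-s)\,\ind\{a_\tau h\le d(x,y)<2h\}.
\]
We have just shown that
\[
 \ind_{\mathcal A_T}\,s^{N_\emg^T(\tau h)}
 =\prod_{i<j}\bigl(1-\phi(X_i,X_j)\bigr)\qquad\text{on }\mathcal G.
\]
Both sides always lie in $[0,1]$, so their means differ by at most
$\P(\mathcal G^c)$. Since $0\le\phi\le\ind\{d<2h\}$, the error in
Lemma~\ref{lem:product} tends to zero by~\eqref{eq:triples}.
By~\eqref{eq:paircount}, $\binom N2\mu\to\lambda+(1-s)\lambda_\tau$. Therefore
\begin{equation}
 \E\bigl[\ind_{\mathcal A_T}\,s^{N_\emg^T(\tau h)}\bigr]
 \to e^{-\lambda}\,e^{-(1-s)\lambda_\tau}.
 \label{eq:pgf}
\end{equation}
The case $s=1$ is the first limit in~\eqref{eq:global}, and subtracting the
case $s=0$ gives the second. Dividing~\eqref{eq:pgf} by $\P(\mathcal A_T)$ shows
that the conditional generating function converges on $[0,1]$ to that of
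$\Poisson(\lambda_\tau)$. For laws on the nonnegative integers, this implies
convergence in distribution \citep[Section~XI.6]{feller}.
\end{proof}

\section{Further consequences: densities, capacity, and curvature}
\label{app:more}

\begin{proof}[Proof of Corollary~\ref{cor:more}(i)]
Continuity of $f$ was used only to obtain $q_r\sim\omega_mr^m\int f^2\,dV$ and
$b=o(h^{m/2})$, the latter giving $Nb\to0$. Consider the bilinear forms
\[
 (f_1,f_2)\mapsto\frac1{\omega_mr^m}
 \iint_{d(x,y)<r}f_1(x)f_2(y)\,dV(x)\,dV(y).
\]
By Cauchy--Schwarz and (G2), they are uniformly bounded on $L^2$ for small $r$.
They converge to the inner product on continuous functions, hence on all of
$L^2$, which gives the first estimate. For the second, Cauchy--Schwarz and
absolute continuity of the integral give
\[
 b^2\le\sup_x\Bigl(\vol(B_{2h}(x))\int_{B_{2h}(x)}f^2\,dV\Bigr)=o(h^m).
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}(ii)]
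We use the conditioning argument of \citet{bs}. Let $h\le h_0$, and suppose
$X_i$ is retained although its active set $A$ contains some $j\ne i$. With
$p=X_i$, Proposition~\ref{prop:centroid}(c) and~\eqref{eq:fixed} give
$\sum_{l\in A}\psi(v_l)=0$, where $\psi(v)=2v+\nabla_uR(0,v,h)$. Since
$\norm{D^2R}\le1$, the map $\psi$ is injective on $\{\norm v<h\}$. Given the
other patterns, at most one position of $X_j$ is possible, so this event is
null. Distances equal to $h$ are also null, and a pattern farther than $h$ from
all others is retained by Proposition~\ref{prop:centroid}(b). Hence
$\P(\mathcal A_T)$ is the probability that all distances exceed $h$, which is
nonincreasing in $N$. For $N\sim cq_h^{-1/2}$ it tends to $e^{-c^2/2}$,
by~\eqref{eq:global} and part~(i). Let $c$ approach $\sqrt{-2\log(1-\delta)}$
from either side.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}(iii)]
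The centroid rule uses only the distance estimate and the $u$-derivatives of
$R$, and it treats each energy separately. On $S^m$ we have
$\theta^{-1}=e^{(m-1)\ell}$ with $\ell=\log(d/\sin d)$. A derivative of $d^2$
or $\ell$ in $u$ along a unit vector $e$ involves only the span of $u,v,e$, so
it can be computed in $S^3$. Thus $L$ is an absolute constant for $T=\geo$.
Likewise, $\ell$ and $\kappa_\geo$ are smooth and vanish to second order at
$(u,v,h)=0$, so their $u$-derivatives of order $j=0,1,2$ are $O(h^{2-j})$ with
absolute constants. If $mh^2\le1$, those of $\theta^{-1}-1$ are $O(mh^{2-j})$
by the chain rule. The identity $R_\vc=R_\geo+(\theta^{-1}-1)\kappa_\geo$ then
allows $L$ to be a constant multiple of $m$ for $T=\vc$. In both cases we may
take $h_0$ to be a constant multiple of $L^{-1/2}$. Now use~\eqref{eq:ctau}
with $C=2L$.
\end{proof}

\paragraph{The Ricci threshold.}
For completeness, we recall the computation behind Theorem~2 of \citet{bs},
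which is already short. It is local and holds for every $h<\inj(\M)$. Suppose
all other patterns are farther than $h$ from $\xi_i$. Insert the classical
expansion $\theta_p(\exp_pv)=1-\Ric_p(v,v)/6+O(\norm v^3)$ \citep{gray}
into~\eqref{eq:score} to get
\[
 E_\vc(\exp_{\xi_i}v)=E_\vc(\xi_i)
 +\frac{\norm v^2-\Ric_{\xi_i}(v,v)/(3\beta)}{2(1+\epsilon)}+O(\norm v^3).
\]
The same formula without the Ricci term holds for $E_\geo$. So $E_\geo$ always
retains $\xi_i$, and $E_\vc$ retains it exactly when $3\beta$ exceeds the
largest eigenvalue of $\Ric_{\xi_i}$.

\end{document}
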